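# Phoneme Discovery without Segmentation or Acoustic Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Word labels are known to identify phonemes when the speech is already segmented and all instances of a phoneme predict the same distribution over words. Contextual allophones violate the second condition. We prove that phonemes can be learned without either condition. The learner sees one time-pooled feature vector per recording, and a phoneme may sound unrelated from one context to the next. Under a rank condition, a polynomial-time algorithm recovers the inventory and the phonemic content of every word, up to renaming and time reversal, for a broad class of Markov phonotactics. It rests on an identity in which allophones appear with a plus sign and the phonemes linking them appear with a minus sign. For short words with near-uniform but otherwise arbitrary phonotactics, we show that $\Theta(K^r\log K)$ words is the optimal vocabulary size for $K$ phonemes and context width $r$. Given exact means, the rank condition can be dropped: generically, the average durations of the words suffice.

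## 1 Introduction

Self-supervised speech models produce units that track sounds in context. Reducing these to one unit per phoneme has proved much harder (Poli et al., 2026; Saloev et al., 2026). Wang et al. (2022) proposed that word labels supply the missing information, in the following sense.

**Definition 1.** *(Posterior definition of phonemes (Wang et al., 2022)) Two speech segments belong to the same phoneme when they induce the same posterior distribution over the word from which they were cut.*

They proved that this partition can be learned exactly if the segmentation is given and the phonemes are equally frequent and known in number. However, the partition is the phoneme inventory only if the sound of a phoneme reveals nothing about its neighbours. The aspirated /t/ of *top* is evidence against *stop*, while the plain /t/ of *stop* is evidence for it, so Definition 1 separates them. If every segment reveals both neighbours, it yields about $K^3$ units.

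This leaves open the step that distinguishes phonemes from phones: can word labels show that different sounds are the same phoneme? We prove that they can, without assuming that the sounds are similar and without observing boundaries or temporal order. There are three results.

1. For Markov phonotactics, we extract the phonemes from the first five moments of the word means in polynomial time. Their number and frequencies are unknown.
2. For short words with no Markov structure, we find the optimal vocabulary size up to a constant factor and attain it in polynomial time.
3. With exact word means, both identifiability results hold for almost every acoustic model, even with a single scalar feature.

## 2 Related works

Chao (1934) observed that phonemic analyses need not be unique. Allophones have since been grouped using complementary distribution (Peperkamp et al., 2006), approximate lexicons (Martin et al., 2013; Fourtassi and Dupoux, 2014) and context-dependent mixtures (Dillon et al., 2013). These studies are empirical. The closest guarantee is that of Wang et al. (2022). Theories of unsupervised speech recognition (Wang et al., 2023; Yang et al., 2026) use unpaired text, so the inventory is given.

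Spectral methods for hidden Markov models (Hsu et al., 2012; Anandkumar et al., 2014) need ordered, conditionally independent observations. Reconstruction of networks from unordered paths (Rabbat et al., 2008; Gripon and Rabbat, 2013) assumes that the visited vertices are observed. We observe an unknown linear mixture of edge counts. This resembles independent component analysis (Goyal et al., 2014) and dictionary learning (Spielman et al., 2012; Awasthi and Vijayaraghavan, 2018). Our sources, however, satisfy exact linear relations, so the dictionary itself is not identifiable. The phonemes are encoded in those relations.

We use several established ideas. Proposition 1 is a stopped-chain form of the classical rate function for transition counts (Dembo and Zeitouni, 1998). Similar signed families of linear forms describe models with rational maximum likelihood estimators (Duarte et al., 2021). Our contribution is to use this structure for blind identification. We also use simultaneous diagonalization (Leurgans et al., 1993) and overlap graphs (Arora et al., 2014). Lemma 2 is a quantitative case of the independence of the squares of a simple regular matroid (see Melo and Viviani, 2012). Recovering a graph from its cycle space goes back to Whitney (1933).

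## 3 Phoneme Discovery under Allophony

### 3.1 Notation

Fix a known context width $r\ge2$. A pronunciation is a string $w$ over $[K]$ of length at least $r-1$. Its **allophones** are the length-$r$ windows of $\#w\#$, where $\#$ marks the word boundary. Thus $r=2$ gives diphones and $r=3$ gives triphones. An allophone without $\#$ is **internal**. The **states** of $w$ are its length-$(r-1)$ windows. For $r=2$, the states are the phonemes.

Let $\mathcal E$ and $\mathcal V$ be the allophones and states that the language permits. The **context graph** $G$ has vertices $\mathcal V\cup\{\#\}$ and edges $\mathcal E$. An allophone runs from its first $r-1$ symbols (its tail) to its last $r-1$ symbols (its head), where any string containing $\#$ is read as the root $\#$. A pronunciation is then a walk from the root to its first return.

Let $n(w)\in\mathbb N^{\mathcal E}$ count the allophones of $w$, and put $|w|=\sum_e n_e(w)$. The vector $n(w)$ lies in the space $\mathcal C$ of real **circulations**, whose inflow and outflow agree at every vertex. For $\xi\in\mathcal C$, write $\xi_v$ for the flow through $v$. Matrix norms are operator norms unless marked otherwise, and $M^+$ is the pseudo-inverse.

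### 3.2 Statistical Definition of Phonemes in Context

Represent a recording by the sum $X\in\mathbb R^D$ of its frame features. Let $m_y$ be the mean of $X$ for word $y$.

**Definition 2.** *(Phonemic analysis) A phonemic analysis consists of an inventory $[K]$, a pronunciation $w^{(y)}$ for each word, and a matrix $A$ with columns $(a_e)_{e\in\mathcal E}$, such that*

$$m_y=A\,n(w^{(y)})\quad\text{for every }y. \tag{1}$$

For example, (1) holds with $r=3$ whenever the law of each segment, including its duration, depends on the word only through its phoneme and two neighbours. These laws may overlap. Segments may also depend on one another through the speaker or the speaking rate.

Suppose $A$ is injective on $\mathcal C$. Each edge or vertex $j$ then has a unique **detector** $\ell_j\in A\mathcal C$ with $\langle\ell_j,A\xi\rangle=\xi_j$ for all $\xi\in\mathcal C$. For a random pronunciation $W$, define

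$$m=An(W),\qquad \lambda_j=\mathbb E\,n_j(W),\qquad u_j=\ell_j/\lambda_j,\qquad \mu(t)=\mathbb E[m\,e^{\langle t,m\rangle}]-\mathbb E\,m.$$

The map $\mu$ depends only on the distribution of word means. Its inverse displays the hidden structure.

**Proposition 1.** *Let $W$ be generated by an irreducible Markov chain with transition graph $G$, and let $A$ be injective on $\mathcal C$. For all $t\in A\mathcal C$ near zero,*

$$t=\sum_{e\in\mathcal E}\ell_e\log\big(1+\langle u_e,\mu(t)\rangle\big)-\sum_{v\in\mathcal V}\ell_v\log\big(1+\langle u_v,\mu(t)\rangle\big). \tag{2}$$

We write $\mathcal J=\mathcal E\cup\mathcal V$, with signs $s_j=1$ on $\mathcal E$ and $s_j=-1$ on $\mathcal V$.

### 3.3 Problem Formulation

A lexicon consists of $N$ independent draws $w^{(1)},\dots,w^{(N)}$ from an unknown law $P_W$. The learner receives $R$ recordings $X_{y,1},\dots,X_{y,R}$ of each word, labelled only by $y$. Given the lexicon, the recordings are independent with means (1), where $A$ is unknown.

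The learner achieves **exact discovery** if it outputs:

- the multiset of internal allophones of every word, spelled in phonemes;
- the full pronunciation of every word that repeats no state.

The output may differ from the truth by one permutation of $[K]$ and by reversing all words together. Pooled features cannot resolve either ambiguity. Nor can they distinguish two walks with the same edge counts, which is why repeated states are excepted.

## 4 Lexical Unmixing

### 4.1 Phoneme inventory discovery from moments

The **moment algorithm** has four stages.

1. Estimate $M_k=\mathbb E\,m^{\otimes k}$ for $k\le5$ by averaging $X_{y,1}\otimes\cdots\otimes X_{y,k}$ over words and symmetrizing.
2. For $x\in\mathbb R^D$, put $p=M_2^+x$ and $q=M_2^+M_3(p,p,\cdot)$. Form the symmetric tensors of the polynomials

$$\begin{aligned}H_4(x)&=\tfrac12\big[3M_3(p,p,q)-M_4(p,p,p,p)\big],\\ H_5(x)&=\tfrac16\big[M_5(p,p,p,p,p)-10M_4(p,p,p,q)+15M_3(p,q,q)\big].\end{aligned}\tag{3}$$

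3. Decompose them jointly into rank-one terms. Positive terms of $H_4$ give allophone detectors and negative terms give state detectors.
4. Recover $G$ from the detectors by convex programming, spell its states, and apply the detectors to each word.

### 4.2 Phoneme inventory discovery from a small vocabulary

The **overlap algorithm** estimates the projection $\Pi$ onto the column space of the $N\times D$ matrix of word means. Large entries of $\Pi$ mark pairs of words sharing an allophone, and cliques of such pairs identify the allophones. Their co-occurrence matrix then reveals which allophones enter or leave a common state. Appendix A.3 gives the details.

### 4.3 Theoretical Guarantee

We make two assumptions about the acoustics.

**Assumption 1.** *(non-degeneracy) $A$ is injective on $\mathcal C$.*

**Assumption 2.** *(boundedness) For a known integer $B\ge2$, we have $D\le B$ and $\|a_e\|\le B$, and the nonzero eigenvalues of $M_2$ are at least $1/B$. Given the lexicon, $\mathbb E\|X_{y,i}-m_y\|^2\le B|w^{(y)}|^2$.*

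Assumption 1 holds for almost every $A$ once $D\ge\dim\mathcal C$.

A strongly connected digraph has **no bottleneck** if it has at least three vertices and stays strongly connected after any one is deleted. A **slot** is a pair $(v,i)$ of a state and a position in it. An edge $v\to v'$ between states forces slots $(v,i+1)$ and $(v',i)$ to hold the same phoneme. Call $G$ **linked** if these identifications connect all slots holding the same phoneme. This is automatic for $r=2$.

We use either of two assumptions about the lexicon.

**Assumption 3.** *(Markov phonotactics) $W$ is generated by a Markov chain on $G$, which is linked and has no bottleneck. Moreover $|\mathcal E|\le B$, every $\lambda_e\ge1/B$, and from every vertex the expected time to the next visit to the root is at most $B$.*

**Assumption 4.** *(short words) There are constants $L,\kappa$ and a set of lengths $\mathcal T\subseteq\{r+1,\dots,L\}$ such that $W$ has length in $\mathcal T$, and $\kappa^{-1}\le K^TP_W(w)\le\kappa$ for every string $w$ of length $T\in\mathcal T$.*

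Assumption 3 permits forbidden sequences, very unequal frequencies and long words. Appendix A.2 gives a simple sufficient condition for its graph requirements. Assumption 4 permits dependence between arbitrary positions of a word.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Under Assumptions 1–3, for $\delta\in(0,1/2)$, suppose*

$$N\ge(B/\delta)^c,\qquad R\ge B^c\log^3(N/\delta).$$

*Then the moment algorithm achieves exact discovery with probability at least $1-\delta$, in time polynomial in $B,N,R$. It is not given $K$, $G$ or the transition probabilities. Recovering the inventory and $G$ uses only five recordings per word.*

**Theorem 2.** *Fix $r,L,\kappa$, let $K\to\infty$, and let the learner know these parameters.*

*(a) Under Assumptions 1, 2 and 4, let $N=2\lceil CK^r\log K\rceil$ for a sufficiently large constant $C$, and let $R\ge B^2\log^3K$. The overlap algorithm achieves exact discovery with probability $1-o(1)$, in time polynomial in $K,B,R$.*

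*(b) Let $P_W$ be uniform on $[K]^{r+1}$ and $K^r\le N\le\frac1{10}K^r\log K$. Every learner, even one given the exact word means, fails with probability at least $\frac12-o(1)$ for some $A$ satisfying Assumption 1.*

**Corollary 1.** *Drop Assumptions 1 and 2, and let $D\ge1$ be arbitrary. For Lebesgue-almost every $A$, the exact word means permit exact discovery with the vocabulary sizes and success probabilities of Theorems 1 and 2(a).*

Counting frames gives $D=1$, so the corollary applies to mean word durations. It makes no claim about noise or running time.

The minus sign in (2) is a form of complementary distribution. Each visit to a state must be followed by exactly one of its outgoing allophones. The entropy of the chain is therefore an edge term minus a state term. The two terms survive any injective mixing of the counts, so the states can be detected although they emit no sound of their own.

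## 5 Analysis

**Some non-degeneracy is necessary.** Let $r=2$ and let the letters of a word be independent and uniform. Suppose $a_{\#b}=\alpha_b$, $a_{b'b}=\beta_b$ and $a_{b\#}=0$, so each phoneme has one initial and one non-initial sound. Apply a permutation to the first letter of every word and relabel the $\alpha_b$ to match. The data and the probability of the lexicon are unchanged. The initial sounds therefore cannot be assigned to phonemes. Richer coarticulation removes this ambiguity.

**Limitation.** Assumption 1 needs about $K^r$ feature dimensions when all sequences are allowed, and it excludes many ways of tying contexts together. Corollary 1 removes the dimension requirement only for exact means. The lexicon is random, and the exponent in Theorem 1 is not optimized. We report no experiments.

## 6 Conclusion

Word labels can group acoustically unrelated allophones into phonemes without segmentation. Under allophony, a phoneme need not be a cluster of word posteriors. It can instead be found through the conservation laws that allophone counts obey. This takes polynomial time for Markov phonotactics, and an optimal-order vocabulary for short, near-uniform words.

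## A Proofs of Theoretical Results

We use four standard facts (Stewart and Sun, 1990; Tropp, 2012).

- **Truncation.** Suppose the nonzero singular values of $M$ are at least $\sigma$, and $\|\hat M-M\|\le\eta\le\sigma/4$. Discarding the singular values of $\hat M$ below $\sigma/2$ gives a matrix of the same rank as $M$. Its pseudo-inverse has error $O(\eta/\sigma^2)$ and its column projection has error $O(\eta/\sigma)$.
- **Bauer–Fike.** If $V$ diagonalizes $Z$, the eigenvalues of $\hat Z$ lie in discs of radius $\|V\|\|V^{-1}\|\|\hat Z-Z\|$ about those of $Z$. By continuity, an isolated disc about a simple eigenvalue contains exactly one.
- **Matrix Chernoff.** Take $N$ i.i.d. vectors in $\mathbb R^d$ with second moment $I$ and squared norm at most $b$. Their empirical second moment is at least $I/2$, except with probability $de^{-N/(8b)}$.
- **Matrix Bernstein.** Take $N$ i.i.d. symmetric $d\times d$ matrices with $\|Z\|\le b$ and $\|\mathbb EZ^2\|\le b$. For $\epsilon\le1$, their average is within $\epsilon$ of $\mathbb EZ$, except with probability $2de^{-\Omega(N\epsilon^2/b)}$.

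### A.1 Statistical definition of phonemes in context

*Proof of Proposition 1.* Let $\pi_e$ be the transition probabilities. Put

$$\theta=A^\top t,\qquad \Phi=\mathbb E\,e^{\langle\theta,n\rangle},\qquad z=\mathbb E[n\,e^{\langle\theta,n\rangle}]\in\mathcal C.$$

These are finite for small $t$, because return times have exponential tails. Since $n_\#=1$, we have $z_\#=\Phi$.

For a state $v$, let $h(v)$ be the expected product of $e^{\theta_e}$ along the walk from $v$ to the root. Set $h(\#)=1$. The tilted law $P_W(w)e^{\langle\theta,n(w)\rangle}/\Phi$ is Markov. Its probability on $e:v\to v'$ is $\pi_ee^{\theta_e}h(v')/h(v)$, with the denominator replaced by $\Phi$ when $v=\#$. Its expected counts are $z/\Phi$, so this probability also equals $z_e/z_v$. In both cases,

$$\log z_e-\mathbf 1_{v\ne\#}\log z_v=\log\pi_e+\theta_e+\log h(v')-\log h(v).$$

Multiply by $\xi_e$ for $\xi\in\mathcal C$ and sum over $e$. The $h$ terms cancel by flow conservation. Subtracting the same identity at $t=0$ gives

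$$\langle t,A\xi\rangle=\sum_{j\in\mathcal J}s_j\xi_j\log(z_j/\lambda_j).$$

Here $\xi_j=\langle\ell_j,A\xi\rangle$, and $z_j/\lambda_j=1+\langle u_j,\mu(t)\rangle$ because $\mu(t)=A(z-\lambda)$. Both sides of (2) lie in $A\mathcal C$, so they are equal. □

**Lemma 1.** *Under the hypotheses of Proposition 1, $M_2$ has range $A\mathcal C$, and*

$$M_2^+=\sum_{j\in\mathcal J}s_j\lambda_ju_j^{\otimes2},\qquad H_k=\sum_{j\in\mathcal J}s_j\lambda_ju_j^{\otimes k}\quad(k=4,5).$$

*Proof.* By (2), $\mu$ has an analytic left inverse on $A\mathcal C$. Its derivative $M_2$ at zero is therefore invertible there. Write the solution of $\mu(t)=x$ as $t=\sum_kt_k$, with $t_k$ homogeneous of degree $k$ in $x$. Expanding the logarithms gives

$$(-1)^{k-1}k\langle x,t_k\rangle=\sum_js_j\lambda_j\langle u_j,x\rangle^{k+1}.$$

On the other hand, $\mu(t)=\sum_{k\ge1}M_{k+1}(t,\dots,t,\cdot)/k!$. Comparing degrees gives $t_1=p$, $t_2=-q/2$, and

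$$\begin{aligned}t_3&=M_2^+\big[\tfrac12M_3(p,q,\cdot)-\tfrac16M_4(p,p,p,\cdot)\big],\\ t_4&=-M_2^+\big[M_3(p,t_3,\cdot)+\tfrac18M_3(q,q,\cdot)-\tfrac14M_4(p,p,q,\cdot)+\tfrac1{24}M_5(p,p,p,p,\cdot)\big].\end{aligned}$$

Using $M_3(p,p,t_3)=\frac12M_3(p,q,q)-\frac16M_4(p,p,p,q)$, we find $3\langle x,t_3\rangle=H_4(x)$ and $-4\langle x,t_4\rangle=H_5(x)$. All the polynomials depend only on the projection of $x$ onto $A\mathcal C$, so the identities hold on $\mathbb R^D$. □

### A.2 Exact Discovery Guarantee for Markov Phonotactics

Throughout this subsection, Assumptions 1–3 hold. We first show that the terms in Lemma 1 cannot cancel.

**Lemma 2.** *For each $j\in\mathcal J$ there are $\xi,\xi'\in\mathcal C$ with entries in $\{0,\pm1\}$ such that $\xi_i\xi'_i=\mathbf 1_{i=j}$ for all $i\in\mathcal J$.*

*Proof.* As there is no bottleneck, each vertex has at least two in-neighbours and two out-neighbours besides itself. Deleting a non-loop edge $v\to v'$ preserves strong connectivity: leave $v$ through another out-neighbour and reach $v'$ within $G-v$.

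Split each vertex $v$ into an edge $v^-\to v^+$, with incoming edges attached to $v^-$ and outgoing edges to $v^+$. The resulting digraph $G^\pm$ is strongly connected. Its circulations correspond to $\mathcal C$, with flow $\xi_v$ on $v^-\to v^+$.

We claim that every cut of $G^\pm$ has at least three edges, ignoring direction. Otherwise some vertex set $Q$ has exactly one edge leaving it and one entering it. Deleting the leaving edge destroys strong connectivity, so it is not an edge of $G$. It is therefore some $v^-\to v^+$. The split graph of $G-v$ is strongly connected, so it lies wholly inside or wholly outside $Q$. Hence $Q=\{v^-\}$ or $Q^c=\{v^+\}$. In either case at least two edges enter $Q$, a contradiction.

By Menger's theorem, the ends of $j$ are joined in $G^\pm-j$ by two edge-disjoint undirected paths. Close each with $j$, and send a unit flow around each cycle in the direction of $j$. □

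**Lemma 3.** *If $N\ge(B/\delta)^{O(1)}$, then with probability at least $1-\delta/2$, five recordings per word yield in polynomial time all signs $s_j$, and all detectors $\ell_j$ and $\ell_\#$ to accuracy $(B/\delta)^{O(1)}N^{-1/2}$, up to a permutation of $\mathcal J$.*

*Proof.* Call a quantity *bounded* if it is at most $B^{O(1)}$, with an absolute exponent.

*Conditioning.* Markov's inequality and the Markov property give

$$\mathbb P\{|W|>2Bk\}\le2^{-k}. \tag{4}$$

Hence the first ten moments of $|W|$ and $\|m\|$ are bounded. Also $1/B\le\lambda_j\le B$, and $\|\ell_j\|^2\le B\,\ell_j^\top M_2\ell_j=B\,\mathbb En_j^2$. So $\|u_j\|$ is bounded.

Let $U$ have columns $u_j\otimes u_j$. For the circulations of Lemma 2 and any vector $\alpha$,

$$\langle U\alpha,A\xi\otimes A\xi'\rangle=\alpha_j/\lambda_j^2.$$

Since $\|A\xi\|,\|A\xi'\|\le B^2$, the matrix $U$ has full column rank and $\|U^+\|$ is bounded. In particular, the vectors $u_j$ and $0$ are pairwise at least $B^{-O(1)}$ apart.

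Put $\Lambda=\operatorname{diag}(s_j\lambda_j)$. Flatten $H_4$, and the contraction $H_5[g]$ with a vector $g$, into $D^2\times D^2$ matrices. Lemma 1 gives

$$H_4=U\Lambda U^\top,\qquad Z(g):=H_5[g]H_4^+=U\operatorname{diag}(\langle u_j,g\rangle)U^+.$$

Thus $\|H_4^+\|$ is bounded. Moreover, $Z(g)$ is diagonalized by $U$ together with an orthonormal basis of its orthogonal complement. This matrix has bounded condition number.

*Estimation.* The tensors $X_{y,1}\otimes\cdots\otimes X_{y,k}$ have mean $M_k$ and bounded mean squared norm, and they are uncorrelated across $y$. By Chebyshev's inequality, all five moments are estimated within $\eta=B^{O(1)}(N\delta)^{-1/2}$, except with probability $\delta/4$. Apply truncation to $M_2$, substitute into (3), and apply truncation to $H_4$. Each step multiplies the error by a bounded factor, so

$$\|\hat Z(g)-Z(g)\|\le B^{O(1)}\eta\|g\|.$$

*Decomposition.* Draw $g$ uniformly from the unit sphere. Except with probability $\delta/4$, the numbers $\langle u_j,g\rangle$ and $0$ are pairwise at least $\gamma=\delta B^{-O(1)}$ apart. Choose $h=\gamma B^{-O(1)}$ with $h\max_j\|u_j\|\le\gamma/10$. Let $g_i$ be $g$ with $h$ added to coordinate $i$.

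By Bauer–Fike, the eigenvalues of $\hat Z(g)$ and $\hat Z(g_i)$ of modulus above $\gamma/2$ estimate $\langle u_j,g\rangle$ and $\langle u_j,g_i\rangle$ within $B^{O(1)}\eta<\gamma/10$. They can therefore be matched by proximity. Their differences, divided by $h$, estimate the $i$th coordinates of the $u_j$.

Finally, use $\Lambda=U^+H_4U^{+\top}$ and $\ell_j=\lambda_ju_j$. Also $\ell_\#=M_2^+M_1$, because $M_2\ell_\#=\mathbb E[m\,n_\#]=M_1$. These steps again multiply errors by bounded factors. The signs are exact because $\lambda_j\ge1/B$. □

**Lemma 4.** *Let $\mathcal Z=\{\sum_{e\in\mathcal E}\alpha_e\ell_e:0\le\alpha_e\le1\}$, and let $v$ be a vertex of $G$.*

1. *If $e$ is incident with $v$, then $\ell_v-\ell_e\in\mathcal Z$. Otherwise its distance from $\mathcal Z$ is at least $B^{-2}$.*
2. *Let $e\ne f$ be non-loop edges at $v$. If both enter or both leave $v$, then $\ell_v-\ell_e-\ell_f\in\mathcal Z$. Otherwise its distance from $\mathcal Z$ is at least $B^{-2}$.*

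*Proof.* The detector $\ell_v$ is the sum of the detectors of the outgoing edges, and also of the incoming edges. This proves both memberships.

For the remaining cases, use the strong connectivity of $G-v$. In case 1 it gives a simple directed cycle through $e$ avoiding $v$. In case 2 it gives one through both $e$ and $f$. Let $\xi$ be the indicator of the cycle. The tested vector has inner product $-1$ with $A\xi$, while every point of $\mathcal Z$ has nonnegative inner product with it. Since $\|A\xi\|\le B^2$, the distance bound follows. □

*Proof of Theorem 1.* Apply Lemma 3. For large $c$, convex programming with the estimated detectors gives every distance in Lemma 4 to within $B^{-2}/3$. The first test finds the endpoints of every edge. The second divides the non-loop edges at each vertex into two classes, one incoming and one outgoing. Choosing the outgoing class at the root forces all other choices by connectivity. We obtain $G$ or its reversal.

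Give each state $r-1$ slots and identify slots along the edges. Since $G$ is linked, the classes are the phonemes. This spells every state and allophone, backwards if $G$ was reversed.

By (4), all words have $|w^{(y)}|=O(B\log(N/\delta))$, except with probability $\delta/4$. For large $c$, it follows that $|\langle\hat\ell_e,m_y\rangle-n_e(w^{(y)})|\le1/8$ for all $e,y$.

Divide each word's recordings into $O(\log(N/\delta))$ blocks of size at least $B^{O(1)}\log^2(N/\delta)$. Let $\beta=B^{O(1)}$ bound all $\|\hat\ell_e\|$. Each block mean is within $1/(8\beta)$ of $m_y$ with probability at least $3/4$. By Hoeffding's inequality, this holds for a majority of the blocks of every word, except with probability $\delta/4$. Rounding the median detector output over blocks gives every $n(w^{(y)})$. If a word repeats no state, its edges form a simple cycle through the root, which determines the string. □

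*Remark.* Suppose the permitted words are defined by a digraph of permitted phoneme pairs with no bottleneck, with at least two initial and two final phonemes. Then $G$ meets the graph requirements of Assumption 3 for every $r$.

Indeed, the states form an iterated line digraph. Deleting a vertex of a line digraph corresponds to deleting an edge of the original. By the first paragraph of the proof of Lemma 2, there is no bottleneck at any iteration. The root has at least two neighbours in each direction. Finally, any slot holding $b$ can be shifted to the first position of a state, and all states starting with $b$ are reached in $r-2$ steps from any state ending with $b$. So $G$ is linked.

### A.3 Exact Discovery Guarantee for a Small Vocabulary

Here Assumptions 1, 2 and 4 hold. Let $\mathcal I=[K]^r$ and $\Delta=N/K^r$. Implied constants depend only on $r,L,\kappa$, and "w.h.p." means with probability $1-o(1)$.

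Call two distinct internal allophones **adjacent** if the head of one is the tail of the other. Windows at offset one cover $r+1$ positions, and windows at larger offsets cover at least $r+2$. Assumption 4 therefore gives, for $e\ne f$ in $\mathcal I$,

$$\mathbb P\{e\in W\}=\Theta(K^{-r}),\qquad \mathbb P\{e,f\in W\}=\begin{cases}\Theta(K^{-r-1})&\text{if adjacent},\\O(K^{-r-2})&\text{otherwise.}\end{cases}\tag{5}$$

Likewise, $\mathbb P\{n_e(W)\ge2\}=O(K^{-r-1})$.

**Lemma 5.** *Let $\psi(w)=\langle\theta,n(w)\rangle$ and $\sigma^2=\mathbb E\psi(W)^2$. There is $\phi\in\mathbb R^{\mathcal I}$ such that, for every permitted $w$,*

$$\|\phi\|=O(K^{r/2}\sigma),\qquad \Big|\psi(w)-\sum_{e\in\mathcal I}\phi_en_e(w)\Big|=O(K^{(r-1)/2}\sigma).$$

*Proof.* Let $\phi=(1-E_1)(1-E_r)\theta|_{\mathcal I}$, where $E_i$ averages uniformly over the $i$th letter. Fix $T\in\mathcal T$. Under the uniform law on $[K]^T$, the $L^2$ norm of $\psi$ is at most $\sqrt\kappa\sigma$. Take its orthogonal Hoeffding decomposition $\psi=\sum_{Q\subseteq[T]}\psi_Q$.

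Every nonzero component has $Q$ within $r$ consecutive positions. The components containing both ends of a given window sum to $\phi$ evaluated on that window, since no other term of $\psi$ depends on both ends. Orthogonality gives $K^{-r}\|\phi\|^2\le\kappa\sigma^2$. Each remaining component depends on at most $r-1$ letters, so its absolute value is at most $K^{(r-1)/2}\sqrt\kappa\sigma$. There are at most $2^L$ components. □

Let $V_e$ be the set of words containing $e$. For large $C$, the following hold w.h.p.

- **(E1)** $|V_e|=\Theta(\Delta)$ for every $e\in\mathcal I$.
- **(E2)** At most $2r+1$ words contain any two given internal allophones, or contain a given one twice.
- **(E3)** $N^{-1}\sum_y\psi(w^{(y)})^2\ge\frac12\mathbb E\psi(W)^2$ for every $\psi$ as in Lemma 5.

The scalar Chernoff bound gives (E1). The probability that (E2) fails is at most $K^{2r}O(\Delta/K)^{2r+2}=o(1)$. Lemma 5 shows that the whitened count vectors have squared norm $O(K^r)$, so matrix Chernoff gives (E3).

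**Lemma 6.** *W.h.p., the counts $n_e(w^{(y)})$ for all $e\in\mathcal I$ and all $y$ can be recovered in polynomial time, up to a permutation of $\mathcal I$.*

*Proof.* Put $\nu_e=(n_e(w^{(y)}))_y\in\mathbb R^N$ and $F=\operatorname{span}\{\nu_e:e\in\mathcal E\}$. By Assumption 1, $\Pi$ is the projection onto $F$. We first prove

$$\Pi_{yy'}=\sum_{e\in\mathcal I}\frac{\nu_e(y)\nu_e(y')}{\|\nu_e\|^2}+O(\Delta^{-3/2}). \tag{6}$$

Let $\psi\in F$ be a unit vector. By (E3) it comes from a function with $\sigma^2\le2/N$. Lemma 5 gives

$$\psi=\sum_{e\in\mathcal I}\phi_e\nu_e+\rho,\qquad \|\phi\|=O(\Delta^{-1/2}),\qquad \|\rho\|_\infty=O((K\Delta)^{-1/2})=O(1/\Delta).$$

In particular, $\|\psi\|_\infty=O(\Delta^{-1/2})$.

For fixed $e$, the products $\langle\nu_e,\nu_f\rangle$ with $f\in\mathcal I\setminus\{e\}$ are each $O(1)$ by (E2), and their sum is $O(\Delta)$ by (E1). Their Euclidean norm is thus $O(\sqrt\Delta)$. Cauchy–Schwarz gives

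$$\langle\nu_e,\psi\rangle/\|\nu_e\|^2=\phi_e+O(1/\Delta).$$

So $h_y=\sum_{e\in\mathcal I}\nu_e(y)\nu_e/\|\nu_e\|^2$ satisfies $|\psi(y)-\langle h_y,\psi\rangle|=O(1/\Delta)$ for every unit $\psi\in F$. The difference between $h_y$ and column $y$ of $\Pi$ lies in $F$, and therefore has norm $O(1/\Delta)$. The sup-norm bound on $F$ now gives (6).

By (E3) and Assumption 2, the matrix of word means has nonzero singular values at least $\sqrt{N/(2B)}$. Averaging recordings estimates it with expected squared Frobenius error $O(NB/R)$. Since $R\ge B^2\log^3K$, Markov's inequality and truncation give $\|\hat\Pi-\Pi\|=o(1/\Delta)$ w.h.p. Thresholding $\hat\Pi$ at a small constant times $1/\Delta$ therefore joins exactly the words that share an internal allophone.

By (E2), a word outside $V_e$ is joined to at most $b=L(2r+1)$ words in $V_e$. In a clique of size at least $Lb+2$, any member shares some one allophone $e$ with more than $b$ others. The whole clique then lies in $V_e$. Hence the sets $V_e$, which are distinct by (E1) and (E2), are exactly the maximal cliques of size at least $Lb+2$. We find them by enumerating cliques of that constant size and extending greedily.

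Finally, $\|\nu_e\|^2=|V_e|+O(1)$. For $y\in V_e$, all but $O(1)$ words $y'\in V_e$ contain $e$ once and share no other internal allophone with $y$. By (6), the median of $|V_e|\hat\Pi_{yy'}$ over $y'\in V_e$ rounds to $\nu_e(y)$. □

It remains to spell these allophones. The **in-star** and **out-star** of a state are the sets of $K$ internal allophones entering and leaving it. Every internal allophone lies in exactly two stars, and two stars share at most one allophone. Distinct members of a star are **siblings**.

**Lemma 7.** *Given the internal allophones of each word under an unknown naming, the pair of stars of every state can be recovered w.h.p. in polynomial time.*

*Proof.* Rename the allophones uniformly at random, so that the names are independent of the lexicon. Divide the words into two halves. Fix a small constant $\epsilon$, and then take $C$ large.

*Step 1: estimating siblings.* Let $S_{ef}=K^r\mathbb P\{e,f\in W\}$ for $e\ne f$, with zero diagonal. Its entries are $O(1/K)$ and its row sums are $O(1)$. Let $\hat S$ be its empirical version from the first half. One word contributes a matrix of norm $O(K^r)$, whose expected square has row sums $O(K^r)$. Matrix Bernstein gives $\|\hat S-S\|\le\epsilon$ w.h.p.

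By semidefinite programming, find a symmetric nonnegative $\tilde S$ satisfying twice the entry and row-sum bounds of $S$, with $\|\tilde S-\hat S\|\le2\epsilon$. This is feasible because $S$ qualifies. The rows of $S$ and $\tilde S$ have norm $O(K^{-1/2})$. Since

$$\tilde S^2-S^2=\tilde S(\tilde S-S)+(\tilde S-S)S,$$

every set $\mathcal U$ of $O(K)$ allophones satisfies

$$\|(\tilde S^2-S^2)_{\mathcal U\times\mathcal U}\|_F=O(\epsilon). \tag{7}$$

Siblings have at least $K-2$ common adjacent allophones, so $(S^2)_{ef}\ge c_1/K$ for a constant $c_1>0$. Other distinct pairs have at most two, since such an allophone must run from the head of one to the tail of the other. For these pairs, (5) and the row-sum bound give $(S^2)_{ef}=O(K^{-2})$.

Let $\Gamma$ join $e\ne f$ when $(\tilde S^2)_{ef}\ge c_1/(2K)$. Its degrees are $O(K)$, by the row-sum bound. By (7), it differs from the sibling relation on $O(\epsilon^2K^2)$ pairs within any set of size $O(K)$.

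*Step 2: approximate stars.* Consider all common neighbourhoods $\Gamma(e)\cap\Gamma(e')$. Keep those whose size is within $\epsilon K$ of $K$ and which contain at most $\epsilon K^2$ non-edges of $\Gamma$. We measure distance between sets by their symmetric difference.

Every star $\mathcal S$ is close to a kept set. Choose $e\in\mathcal S$ with $O(\epsilon^2K)$ errors towards $\mathcal S$, and put $\mathcal U=\mathcal S\cup\Gamma(e)$. The second stars of the members of $\mathcal S$ are disjoint. By averaging, some other $e'\in\mathcal S$ has $O(\epsilon^2K)$ errors towards $\mathcal U$ and a second star meeting $\mathcal U$ in $O(1)$ elements. Then $\Gamma(e)\cap\Gamma(e')$ is within $O(\epsilon^2K)$ of $\mathcal S$. It is kept when $\epsilon$ is small.

Conversely, a kept set $\mathcal U$ has $O(\epsilon K^2)$ non-sibling pairs. So some $e\in\mathcal U$ is a sibling of all but $O(\epsilon K)$ members. Its two stars meet $\mathcal U\setminus\{e\}$ in sets of sizes $k_1\ge k_2$, with $k_1+k_2\ge K-O(\epsilon K)$. No member of one set is a sibling of a member of the other. Hence $k_1k_2=O(\epsilon K^2)$, so $k_2=O(\epsilon K)$. Thus $\mathcal U$ is within $O(\epsilon K)$ of a star.

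*Step 3: exact stars.* Let $\mathcal U^*$ consist of those $f$ for which at least $c_2\Delta$ words in the second half contain both $f$ and a member of $\mathcal U\setminus\{f\}$.

Suppose $\mathcal U$ is within $O(\epsilon K)$ of the in-star of $v$. If $f$ leaves $v$, a word qualifies with probability $\Omega(K^{-r})$. To see this, sum over the disjoint events that its first two internal allophones are $e,f$, with $e\ne f$ in both $\mathcal U$ and the in-star. Otherwise $f$ is adjacent to at most one member of the in-star, and (5) bounds the probability by $O((\epsilon+1/K)K^{-r})$.

For a suitable constant $c_2$ and small $\epsilon$, each decision is therefore wrong with probability $e^{-\Omega(\Delta)}$. The same holds with "in" and "out" exchanged. The kept sets are independent of the second half. Take a union bound over them, the true stars and all $f$, which is $O(K^{3r})$ events. W.h.p., the pairs $\{\mathcal U^*,\mathcal U^{**}\}$ are exactly the pairs of stars of the states. □

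*Proof of Theorem 2(a).* Apply Lemmas 6 and 7, and declare one star to be an in-star. Partner stars have opposite types, as do distinct stars that share an allophone. By connectivity, this fixes all types. We obtain the graph on states or its reversal. It is linked, by the remark in Appendix A.2, so identifying slots spells every internal allophone. If a word repeats no state, its internal allophones form a simple path, which determines the string. □

### A.4 Optimality of the Vocabulary Size

*Proof of Theorem 2(b).* For each state $v$ and $i\le K/2$, pair the two allophones obtained by appending $2i-1$ and $2i$ to $v$. Call the pair *lonely* if its members occur exactly once in total in the lexicon, at the end of a word. For large $K$, each pair is lonely with probability at least

$$NK^{-r}(1-4K^{-r})^N\ge K^{-1/2}.$$

The number of lonely pairs thus has mean $\Omega(K^{r-1/2})$. Replacing one word changes it by at most four, so its variance is $O(N)$ by the Efron–Stein inequality. Since $r\ge2$, a lonely pair exists w.h.p.

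Take the first lonely pair $\{e,e'\}$ in a fixed order. Change the last letter of the word $y$ containing it, so that one member replaces the other. The set of lonely pairs is unchanged. This operation therefore pairs up equally likely lexicons.

W.h.p., every letter begins three words that have no repeated letters and end in three different letters. In that case no output is correct for both paired lexicons. If one were, a nontrivial renaming, or a renaming with reversal, would fix the internal allophones of all words other than $y$. A renaming that does so fixes every letter. With reversal, a first letter would have to map to two different last letters.

Now draw a square matrix $A$ with independent centred Gaussian entries, of variance $\tau^2$ in internal columns and variance one in the others. It is almost surely injective. Condition on all columns except $a_e,a_{e'}$. The paired lexicons give identical means for all words other than $y$. In both, $m_y$ is Gaussian with covariance $\tau^2I$, and the two centres differ by a difference of boundary columns. For fixed $K$, the total variation distance between the two laws of the data tends to zero as $\tau\to\infty$.

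For large $\tau$, any learner therefore succeeds with average probability at most $\frac12+o(1)$. Some injective $A$ attains this bound. Supplying $B$ does not help, since one sufficiently large $B$ is valid for all but an $o(1)$ fraction of these matrices. □

### A.5 Identifiability in Any Dimension

*Proof of Corollary 1.* Outside a countable union of proper subspaces, $A\xi\ne0$ for every nonzero integer vector $\xi$. For such $A$ and every $\alpha\in\mathbb Z^N$,

$$\sum_y\alpha_ym_y=0\iff\sum_y\alpha_yn(w^{(y)})=0.$$

The count matrix is integral, so these relations span its left kernel. The exact means therefore determine the projection $\Pi$ onto its column space. This is the only input that the overlap algorithm needs.

Under Assumption 3, let $\Sigma=\mathbb E\,nn^\top$. Lemma 1 with $A=I$ gives, for $\xi\in\mathcal C$,

$$\xi^\top\Sigma^+\xi=\sum_js_j\xi_j^2/\lambda_j\le B\|\xi\|^2.$$

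With (4), this places the eigenvalues of $\Sigma$ on $\mathcal C$ between $1/B$ and $B^{O(1)}$. As in Lemma 3, the first five empirical moments of $n$ have error at most $B^{O(1)}(N\delta)^{-1/2}$, except with probability $\delta/4$. On this event, the empirical second moment $\hat\Sigma$ obeys the same eigenvalue bounds up to a factor of two.

The matrix $N\Pi$ is the Gram matrix of the vectors $(\hat\Sigma^+)^{1/2}n(w^{(y)})$, so it determines them up to an isometry. They are exact word means for a matrix $A'$ satisfying Assumptions 1 and 2 with $B^{O(1)}$ in place of $B$. Although $A'$ depends on the sample, it multiplies the errors in the empirical moments of $n$ by at most $B^{O(1)}$. The proof of Theorem 1 therefore applies after enlarging $c$. □
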